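# Robustness Radii for Polynomial Contraction of Homogeneous Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For homogeneous polynomial systems with an orthogonally decomposable (odeco) tensor of order $k>2$, differential displacements decay as $t^{-(k-1)/(k-2)}$ on suitable invariant cones. Mao, Dong, and Chen proved this and showed that polynomial decay persists in a prescribed modal orthant when a full-rank odeco tensor is slightly perturbed. In this article, we study how large the perturbation may be. Let $k$ be even, and let the nominal tensor have negative weights and $n$ linearly independent, possibly nonorthogonal, factors in $\mathbb R^n$. We prove that every symmetric residual with spectral norm below the stability margin leaves an open invariant cone with polynomial decay. Our bound on the exponent depends only on $k$, the relative size of the residual, and the conditioning of the factors. For odeco tensors, this radius is optimal, and the worst-case loss of exponent is determined within a factor $k/(k-2)$. For well-conditioned factors, nonsymmetric residuals cost an additional factor $O(\log n)$. In the odeco case with unit weights, the margin is $n^{-(k-2)/2}$, whereas a prescribed orthant withstands residuals only up to order $n^{-(k-1)/2}$. We also determine which exponents above $1/(k-2)$ arise for rank-deficient odeco tensors under generic vanishing residuals.

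## I. Introduction

Contraction theory deduces the convergence of trajectories toward one another from the decay of differential displacements [1]. For a homogeneous vector field of degree at least two, the Jacobian vanishes at the origin. Decay along convergent trajectories is then at best polynomial, and its exponent takes the place of the contraction rate.

Tensor structure has been used to solve and stabilize such systems [2]–[4]. Mao, Dong, and Chen [5] recently brought it into contraction analysis. For odeco tensors, they proved decay with the sharp exponent $\xi=(k-1)/(k-2)$ on invariant modal cones [5, Prop. 4]. For a full-rank odeco tensor with a residual, they obtained an exponent $\xi-q$, where $q$ measures the residual on a given cone satisfying speed and boundary conditions [5, Prop. 8]. They left nonorthogonal factors and the rank-deficient version of this result open.

The convergence of rescaled trajectories to nonlinear eigenvectors is known for several classes of homogeneous flows [6], [7], and linearization at such profiles is a standard technique [8]. After rescaling, a stable even-order odeco system with a residual becomes a network of bistable units. The equilibria of such networks persist under couplings that are small in the supremum norm [9]. A spectral-norm bound, however, allows the coupling to concentrate on a single unit, so following a fixed equilibrium loses a factor $\sqrt n$.

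In this article, we avoid that loss by letting the residual select the orthant. Let $k$ be even and $\mathscr A=\mathscr A_0+\mathscr S+\mathscr N$. Here $\mathscr A_0$ has $n$ independent factors and negative weights, $\mathscr S$ is symmetric, and $\mathscr N$ is arbitrary. Let $a$ be the stability margin of $\mathscr A_0$, and let $\gamma\ge1$ measure the nonorthogonality of its factors, both as defined in Section III-B. If $\|\mathscr S\|+\|\mathscr N\|<a$, our main result (Propositions 2 and 4) bounds the best exponent on an open invariant cone by

$$
\mu_\star\ge\frac{k-1}{k-2}\cdot\frac{1-\ell}{\gamma}-\frac{\ell}{k-2},
\qquad
\ell=(k-1)\frac{\|\mathscr S\|+L_n\|\mathscr N\|}{a-\|\mathscr S\|-\|\mathscr N\|},
\tag{1}
$$

where $L_n=O(\log n)$. No further condition is needed when $\mathscr N=0$. Otherwise, we require $\gamma\le2$ and $\ell\le1/8$. For odeco tensors with unit weights and fixed even $k$, the resulting radii are as follows.

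| Location of the cone | Residuals | Radius in spectral norm |
|---|---|---|
| Prescribed orthant, as in [5] | Arbitrary | $(\delta_k+o(1))\,n^{-(k-1)/2}$, with $\delta_k$ explicit and optimal |
| Selected by the residual | Symmetric | $n^{-(k-2)/2}$, optimal |
| Selected by the residual | Arbitrary | At least $c_k\,n^{-(k-2)/2}/\log n$, optimal up to $O(\log n)$ |

We do not know whether the logarithm is necessary.

Section II introduces exponents and profiles. Section III treats symmetric tensors and proves the matching limitations. Section IV covers nonsymmetric residuals, rank-deficient nominal tensors, and prescribed orthants. Section V gives examples, and Section VI lists open questions.

## II. Preliminaries

We fix $k\ge3$ and write $m=k-1$, $p=k-2$, and $\xi=m/p=1+1/p$. Vector norms are Euclidean, matrix norms are induced, and $\alpha(\cdot)$ is the spectral abscissa.

### A. Tensors

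We study the system

$$
\dot x=f(x)=\mathscr Ax^{m},\qquad x\in\mathbb R^n,
\tag{2}
$$

with Jacobian $J(x)$. All tensors have order $k$ and are symmetric in their first $m$ modes. The spectral norm $\|\mathscr E\|$ is the maximum of the associated multilinear form over $k$ unit vectors. Hence,

$$
\|\mathscr Ex^m\|\le\|\mathscr E\|\|x\|^m,\qquad
\|D(\mathscr Ex^m)\|\le m\|\mathscr E\|\|x\|^p.
\tag{3}
$$

For a fully symmetric tensor, Banach's theorem [10] gives $\|\mathscr E\|=\max_{\|x\|=1}|x^\top\mathscr Ex^m|$. A tensor $\sum_r\lambda_ru_r^{\circ k}$ is odeco if its factors $u_r$ are orthonormal.

### B. Polynomial Contraction and Profiles

Let $\Phi(t,x_0)$ be the derivative of the flow, so that $\delta x(t)=\Phi(t,x_0)\delta x(0)$. The exponent of a forward-complete solution is

$$
\nu(x_0)=-\limsup_{t\to\infty}\frac{\ln\|\Phi(t,x_0)\|}{\ln t}.
$$

**Definition 1.** A nonempty open cone $\mathcal C$ is *contracting with exponent $\mu>0$* if it is forward invariant, its solutions converge to the origin, and there are $K,c>0$ such that

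$$
\|\Phi(t,x_0)\|\le K(1+c\|x_0\|^pt)^{-\mu},\qquad x_0\in\mathcal C,\ t\ge0.
$$

We denote by $\mu_\star$ the supremum of these exponents over all cones, with $\mu_\star=0$ if there is no such cone.

In the similarity variables $\zeta=(1+pt)^{1/p}x$ and $\tau=p^{-1}\ln(1+pt)$, the system and its variational equation become

$$
\zeta'=\zeta+f(\zeta),\qquad \Phi'=J(\zeta)\Phi.
\tag{4}
$$

A *profile* is a nonzero equilibrium $v$ of (4), that is, $f(v)=-v$. A solution *has profile $v$* if $\zeta(\tau)\to v$. We set $\mu(v)=-\alpha(J(v))/p$. Euler's identity gives $J(v)v=-mv$, so $\mu(v)\le\xi$.

For $b>0$, the solution from $bx_0$ is $bx(b^pt)$, and $\Phi(t,bx_0)=\Phi(b^pt,x_0)$. This yields the following construction.

**(C)** Let $\mathcal K$ be nonempty, bounded, open, and forward invariant for (4), and let $\mu>0$. If $\|\Phi\|\le Ke^{-p\mu\tau}$ for all initial points in $\mathcal K$, then $\bigcup_{b>0}b\mathcal K$ is contracting with exponent $\mu$ and prefactor $K$.

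**Lemma 1.** *For every tensor $\mathscr A$:*

*(i) A solution with profile $v$ has $\nu(x_0)=\mu(v)$.*

*(ii) A nonzero forward-complete solution with $\nu(x_0)>1/p$ has a profile.*

*(iii) If $1/p<\mu<\mu(v)$, then $v$ lies in a contracting cone with exponent $\mu$. One can take $K=1$ if $J(v)+J(v)^\top\prec-2p\mu I$.*

*Proof.* Perron's theorem [11, Ch. IV] states that, if $A(\tau)\to A$, the exponential growth rates of the nonzero solutions of $w'=A(\tau)w$ exist and are exactly the real parts of the eigenvalues of $A$. Since $\ln t\sim p\tau$, this gives (i).

For (ii), differentiating (4) gives $\zeta'(\tau)=e^\tau\Phi\,\zeta'(0)$, which decays exponentially. Thus $\zeta$ converges to an equilibrium. The limit is nonzero because $\|\zeta\|$ increases near the origin.

For (iii), choose $Q\succ0$ with $J(v)^\top Q+QJ(v)\prec-2p\mu Q$, taking $Q=I$ when possible. This inequality persists on a small open $Q$-ball around $v$. The ball is forward invariant for (4) since $p\mu>1$, and (C) applies. ∎

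In particular,

$$
\max\{\mu_\star,1/p\}=\max\{\textstyle\sup_v\mu(v),\,1/p\},
\tag{5}
$$

where $v$ ranges over the profiles. Whenever [5, Prop. 8] applies with $q<1$, Lemma 1 replaces the bound $\xi-q$ by the exact exponent $\mu(v)$ of each solution in the cone.

## III. Contraction Analysis of Symmetric Systems

We first identify the exponents of an arbitrary symmetric tensor. We then prove (1) for symmetric residuals and examine its sharpness.

### A. Exact Exponents

Let $\mathscr A$ be symmetric and $P(x)=-x^\top f(x)$, so that $f=-\nabla P/k$. With $\hat x=x/\|x\|$ and $d\varsigma=\|x\|^pdt$, we have

$$
\frac{d\hat x}{d\varsigma}=-\frac1k\nabla_{\rm sph}P(\hat x),\qquad
\frac{d\ln\|x\|}{d\varsigma}=-P(\hat x),\qquad
\frac{d}{dt}\|x\|^{-p}=pP(\hat x),
\tag{6}
$$

where $\nabla_{\rm sph}$ is the gradient on the unit sphere.

**Proposition 1.** *Let $\mathscr A$ be symmetric. Every nonzero solution converging to the origin has a profile. Outside a Lebesgue-null set of initial conditions, these solutions satisfy $1/p\le\nu(x_0)\le\xi$.*

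*Proof.* Convergence to the origin gives $\int P(\hat x)\,d\varsigma=\infty$, so $\varsigma$ ranges over $[0,\infty)$. By Łojasiewicz's theorem [12], a gradient trajectory of an analytic function on the sphere has finite length. Moreover, near its limit $\hat x_\infty$, we have $|P-P(\hat x_\infty)|\le C\|\nabla_{\rm sph}P\|$. Hence $P(\hat x)-P(\hat x_\infty)$ is integrable in $\varsigma$, which forces $P(\hat x_\infty)>0$. The last identity in (6) now gives $\zeta\to P(\hat x_\infty)^{-1/p}\hat x_\infty$.

If $\mu(v)<1/p$, the linearization $I+J(v)$ of (4) has a positive eigenvalue. By the center-stable manifold theorem [13, Thm. III.7], all orbits remaining in some neighborhood of $v$ lie in a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover these profiles. The solutions with such a profile therefore start in the preimages of countably many null sets under the integer-time flow maps. These maps are local diffeomorphisms, so the preimages are null. Lemma 1(i) completes the proof. ∎

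The tools in this proof are standard. The covering argument follows [14], and profiles of convex homogeneous gradient flows are studied in [6]. The remaining task is to find a profile whose exponent is close to $\xi$.

### B. Nonorthogonal Factors and Symmetric Residuals

In this subsection and in Sections III-C and IV-A, $k$ is even and

$$
\mathscr A=\mathscr A_0+\mathscr S+\mathscr N,\qquad
\mathscr A_0=\sum_{r=1}^n\lambda_ru_r^{\circ k},\quad\lambda_r<0,
\tag{7}
$$

where $\mathscr S$ is symmetric and $U=[u_1,\dots,u_n]$ is invertible with unit columns. Let $P_0(x)=\sum_r|\lambda_r|(u_r^\top x)^k$. Let $e_r$ be the unit vector orthogonal to all $u_i$ with $i\ne r$ and satisfying $u_r^\top e_r>0$. Define

$$
a=\min_{\|x\|=1}P_0(x),\qquad\gamma=\|[e_1,\dots,e_n]\|^2.
$$

We call $a$ the stability margin. Since $[e_1,\dots,e_n]=U^{-\top}\operatorname{diag}(u_r^\top e_r)$, we have $1\le\gamma\le1/\lambda_{\min}(U^\top U)$.

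Assume that $\varepsilon=(\|\mathscr S\|+\|\mathscr N\|)/a<1$, and set

$$
\ell_S=\frac{m\|\mathscr S\|}{a(1-\varepsilon)},\qquad
\ell_N=\frac{m\|\mathscr N\|}{a(1-\varepsilon)},\qquad
\rho=(1-\varepsilon)^{-1/p}.
$$

Dividing $\mathscr A$ by $a$ only rescales time, so all proofs assume $a=1$.

Put $s_r=(|\lambda_r|(u_r^\top e_r)^k)^{-1/p}$, and introduce modal coordinates $y_r$ by $x=\sum_rs_ry_re_r$. Then

$$
\|x\|^k\le P_0(x)=\sum_rs_r^2y_r^k,\qquad
\|x\|^2\le\gamma\sum_rs_r^2y_r^2.
\tag{8}
$$

Taking $x=s_re_r$ shows that $s_r\le1$. In the odeco case, $\gamma=1$, and Hölder's inequality gives $a=(\sum_r|\lambda_r|^{-2/p})^{-p/2}$. The normalization then reads $\sum_rs_r^2=1$.

Write $S(x)=-x^\top\mathscr Sx^m$ and $h(x)=\mathscr Nx^m$, and define

$$
W(x)=\frac{P_0(x)+S(x)}k-\frac{\|x\|^2}2,\qquad
\mathcal B=\{x:P_0(x)\le\rho^k\}.
$$

The profiles are the nonzero solutions of $\nabla W=h$. They lie in $\mathcal B$, because

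$$
(1-\varepsilon)P_0(v)\le-v^\top f(v)=\|v\|^2\le P_0(v)^{2/k}.
$$

The set $\mathcal B$ is convex, and $\|x\|\le\rho$ on it. By (3), $\|\nabla^2S\|/k\le\ell_S$ and $\|Dh\|\le\ell_N$ on $\mathcal B$.

The Hessian of $P_0/k$ in the direction $\sum_rs_rw_re_r$ equals $m\sum_rs_r^2y_r^pw_r^2$. Therefore, if $x\in\mathcal B$ and $y_r^p\ge\beta\ge0$ for all $r$, then (8) gives

$$
\tfrac12\bigl(J(x)+J(x)^\top\bigr)\preceq-\bigl(m\beta/\gamma-\ell_S-\ell_N\bigr)I.
\tag{9}
$$

We thus need a profile all of whose modal coordinates are large. The next lemma bounds each coordinate by comparing $x$ with the point $x^{(r)}$ obtained by reversing the sign of $y_r$.

**Lemma 2.** *Let $\ell_S<1$ and $b\in\mathbb R^n$, and let $x\in\mathcal B$ be a local minimizer of $F(x)=W(x)-b^\top x$. Then $my_r^p\ge1-\ell_S$ for every $r$. If also $F(x^{(r)})\ge F(x)-\vartheta s_r^2$, then*

$$
y_r^p\ge1-\ell_S-\frac{\vartheta}{2y_r^2}.
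$$

*Proof.* Vary only the $r$th modal coordinate $t$, and write $F/s_r^2=t^k/k+\chi(t)$. For $|t|\le|y_r|$, the point remains in $\mathcal B$. Since $\|e_r\|=1$, it follows that $\chi''(t)\le-(1-\ell_S)$ on this interval.

Local minimality gives $\chi'(y_r)=-y_r^m$ and $my_r^p+\chi''(y_r)\ge0$, which proves the first claim. Taylor's theorem then gives

$$
-\vartheta\le\chi(-y_r)-\chi(y_r)\le2y_r^k-2(1-\ell_S)y_r^2.
$$

Dividing by $2y_r^2>0$ proves the second claim. ∎

**Proposition 2.** *Consider (7) with $k$ even, $\mathscr N=0$, and $\|\mathscr S\|<a$. The origin is globally asymptotically stable, and almost every solution has $\nu(x_0)\ge1/p$. Moreover, for every*

$$
0<\mu<\bar\mu:=\max\Bigl\{\frac1p,\ \xi\,\frac{1-\ell_S}\gamma-\frac{\ell_S}p\Bigr\},
$$

*there is a contracting cone with exponent $\mu$ and prefactor $K=1$.*

*Proof.* The minimum $P_{\min}$ of $P=P_0+S$ on the unit sphere is at least $1-\varepsilon$. The first two claims follow from (6) and Proposition 1.

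Minimizing along rays shows that the global minimizers of $W$ are the profiles $v=P_{\min}^{-1/p}\hat x$, where $\hat x$ minimizes $P$ on the sphere. At each of them, $\nabla^2W(v)=-J(v)-I\succeq0$. If $\ell_S<1$, Lemma 2 with $b=0$ and $\vartheta=0$ also gives $y_r^p\ge1-\ell_S$ for all $r$, so (9) applies. If $\ell_S\ge1$, then $\bar\mu=1/p$. In both cases, $J(v)\preceq-p\bar\mu I$.

By homogeneity, $J(\hat x)\preceq-p\bar\mu P(\hat x)I$ at every spherical minimizer. By compactness, there is $\eta>0$ such that $J(\hat x)\preceq-p\mu P(\hat x)I$ throughout

$$
\mathcal C=\{x\ne0:P(\hat x)<P_{\min}+\eta\}.
$$

This open cone is forward invariant by (6). On it, $\frac d{dt}\ln\|\delta x\|\le p\mu\frac d{dt}\ln\|x\|$, and consequently

$$
\|\Phi(t,x_0)\|\le\bigl(\|x(t)\|/\|x_0\|\bigr)^{p\mu}\le(1+pP_{\min}\|x_0\|^pt)^{-\mu}.\qquad∎
$$

With no residual, Proposition 2 gives $\mu_\star\ge\xi\,\lambda_{\min}(U^\top U)$ for all negative weights. This extends the exponent of [5, Prop. 4] to nonorthogonal factors of even-order tensors. For odeco tensors, the proposition gives

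$$
\mu_\star\ge\xi-\frac{k}{k-2}\,\ell_S.
\tag{10}
$$

Comparing energies under a single sign change is the familiar stability test for Hopfield networks [15]. Here it removes the dimension, because it bounds the adverse force on a mode by a second derivative of $S$ instead of by $\|\nabla S\|$.

### C. Fundamental Limitations

**Proposition 3.** *Let $k$ be even and $\mathscr N=0$.*

*(i) For every odeco $\mathscr A_0$ as in (7), there is a symmetric $\mathscr S$ with $\|\mathscr S\|=a$ for which almost no solution converges to the origin. In particular, $\mu_\star=0$.*

*(ii) Fix $\varepsilon\in(0,1/k)$, so that $\ell_S<1$. For $n=2$, there is a sequence of odeco tensors and symmetric residuals with $\|\mathscr S\|/a=\varepsilon$ along which $\limsup\mu_\star\le\xi-\ell_S$.*

*Proof.* For (i), take $S(x)=-\|x\|^k$, which adds $\|x\|^px$ to the vector field, and let $v$ be a profile. If no modal coordinate vanishes, the profile equation gives $y_r^p=1+\|v\|^p$ for all $r$. Since $\sum_rs_r^2=1$, this implies $\|v\|^p=1+\|v\|^p$, which is impossible. Thus some $y_r=0$. Then $u_r^\top J(v)u_r=\|v\|^p>0$, so $\mu(v)<0$, and Proposition 1 gives the claim.

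For (ii), use the standard basis with $s_1=\theta\to0$ and $s_2=\sqrt{1-\theta^2}$. Take $S(x)=-\varepsilon\operatorname{Re}(x_2+ix_1)^k$. Its tensor has norm $\varepsilon$, and its vector field is

$$
\varepsilon\bigl(-\operatorname{Im}(x_2+ix_1)^m,\ \operatorname{Re}(x_2+ix_1)^m\bigr).
$$

Since $\xi-\ell_S>1/p$, by (5) it suffices to consider a sequence of profiles with $\mu(v)>1/p$. Their Jacobians are symmetric, so $J_{11},J_{22}<-1$.

From $v\in\mathcal B$, we get $v_1\to0$. Every limit point $\bar v$ of $v_2$ satisfies $\bar v=(1-\varepsilon)\bar v^m$, and $J_{22}<-1$ excludes $\bar v=0$. Hence $v_2^p\to\rho^p$ and

$$
J_{11}=-my_1^p-\ell_S+o(1).
$$

As $\ell_S<1$, this forces $v_1\ne0$ eventually. Dividing the first profile equation by $v_1$ gives $y_1^p\to1-\ell_S$. Therefore $p\mu(v)\le-J_{11}\to m-p\ell_S$. ∎

Thus the radius $a$ is exact for every odeco tensor in (7). For $\ell_S<1$, the worst-case loss of exponent lies between $\ell_S$ and $k\ell_S/(k-2)$.

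## IV. Extension to Nonsymmetric Residuals

### A. Full-Rank Nominal Systems

When $\mathscr N\ne0$, the system generally has no potential. We freeze the force $h$, minimize the resulting potential, and repeat. To prevent cycling, each sign change is charged a cost, as in incremental minimization for rate-independent systems [16]. We raise these costs just enough to halve the bound on the step length at every iteration. Each mode needs a substantial increase during only $O(\log n)$ iterations.

**Proposition 4.** *Consider (7) with $k$ even, $\varepsilon<1$, and $\gamma\le2$. Let $L_n=648(17+\log_2n)$, and suppose that $\ell:=\ell_S+L_n\ell_N\le1/8$. Then*

$$
\bar\mu:=\xi\,\frac{1-\ell}\gamma-\frac\ell p>\frac1p,
$$

*and for every $0<\mu<\bar\mu$ there is a contracting cone with exponent $\mu$ and prefactor $K=1$.*

*Proof.* Since $m\ge3$, we have $p\bar\mu\ge21/16-1/8>1$. By Proposition 2, we may assume $\ell_N>0$. By (9) and Lemma 1(iii), it suffices to find a profile with $y_r^p\ge1-\ell$ for all $r$.

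*Step 1: The iteration.* Put $D_j=2^{-j}\rho$. For $j\ge1$, define

$$
\eta_r^j=
\begin{cases}
648\,\ell_Ns_r\min\{s_r,D_j\},&36\sqrt n\,s_r>D_j,\\
0,&\text{otherwise},
\end{cases}
\qquad
\pi_r^j=\sum_{i=1}^j\eta_r^i,
$$

and let $\pi_r^0=0$. At most $1+\log_2(36\sqrt n)$ indices $j$ satisfy $s_r<D_j<36\sqrt n\,s_r$, and the values $D_j\le s_r$ sum to at most $2s_r$. Hence,

$$
\pi_r^j\le\vartheta s_r^2,\qquad\vartheta:=L_n\ell_N/2,\qquad\ell=\ell_S+2\vartheta.
\tag{11}
$$

Let $x^0=0$, and write $y_{r,j}$ for the modal coordinates of the iterate $x^j$. Choose $x^{j+1}$ as a global minimizer of

$$
G_j(x)=W(x)-h(x^j)^\top x+\sum_{r:\ y_ry_{r,j}<0}\pi_r^j.
$$

A minimizer exists because $G_j$ is lower semicontinuous and coercive.

*Step 2: Bounds on each iterate.* We show by induction that, for all $j\ge0$,

$$
x^{j+1}\in\mathcal B,\qquad\nabla W(x^{j+1})=h(x^j),\qquad y_{r,j+1}^p\ge1-\ell\quad\text{for all }r.
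\tag{12}
$$

Assume $x^j\in\mathcal B$, and write $x=x^{j+1}$ and $T=P_0(x)^{1/k}\ge\|x\|$. The cost is constant on open rays, so

$$
P_0(x)+S(x)=\|x\|^2+h(x^j)^\top x.
$$

If $T>\rho$, then $\|h(x^j)\|\le\|\mathscr N\|T^m$, and this identity gives $(1-\varepsilon)T^k\le T^2$. That means $T\le\rho$, a contradiction. Thus $x\in\mathcal B$.

Suppose that $y_r=0$ for some $r$. On the segment joining the two points $x\pm s_re_r$, we have $P_0\le\rho^k+s_r^2\le2\rho^k$, and hence $\|\nabla^2S\|/k\le2\ell_S$. At most one of the two points incurs the cost $\pi_r^j$. Therefore

$$
\frac{G_j(x+s_re_r)+G_j(x-s_re_r)}2-G_j(x)
\le s_r^2\Bigl(\frac1k-\frac12+\ell_S+\frac\vartheta2\Bigr)<0,
$$

contradicting minimality.

All modal coordinates of $x$ are thus nonzero, and the cost is constant near $x$. Consequently, $x$ is a local minimizer of $W(x)-h(x^j)^\top x$, which gives the second claim in (12). Reversing $y_r$ changes the cost by at most $\vartheta s_r^2$, so Lemma 2 applies. Since $m^{2/p}\le3$, its first conclusion gives $y_r^2\ge(1-\ell_S)/3>1/4$. Its second conclusion then gives $y_r^p\ge1-\ell_S-2\vartheta=1-\ell$.

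*Step 3: A long step requires sign changes.* Fix $j\ge1$ and set

$$
\Delta=x^{j+1}-x^j,\qquad b=h(x^j)-h(x^{j-1}),\qquad d_r=|y_{r,j+1}-y_{r,j}|.
$$

Let $\mathcal F$ be the set of modes that change sign, and let $\omega^2=\sum_{r\in\mathcal F}s_r^2$. By (12), $\nabla W(x^{j+1})-\nabla W(x^j)=b$. Taking the inner product with $\Delta$ yields

$$
\sum_rs_r^2\,|y_{r,j+1}^m-y_{r,j}^m|\,d_r\le(1+\ell_S)\|\Delta\|^2+\|b\|\|\Delta\|.
\tag{13}
$$

For $r\notin\mathcal F$, the factor multiplying $s_r^2$ is at least $m(1-\ell)d_r^2\ge\frac52d_r^2$. For $r\in\mathcal F$, the power mean inequality bounds it below by

$$
(d_r/2)^pd_r^2\ge\tfrac52d_r^2-10.
$$

This last inequality is immediate for $d_r\le2$. For $d_r\ge2$, it follows from $d_r^4/4-\frac52d_r^2\ge-25/4$.

By (8) and $\gamma\le2$, we have $\sum_rs_r^2d_r^2\ge\|\Delta\|^2/2$. Substituting into (13) and using $\ell_S\le1/8$ gives $\|\Delta\|^2\le80\omega^2+8\|b\|\|\Delta\|$. Hence,

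$$
\|\Delta\|\le9\omega+8\|b\|.
\tag{14}
$$

*Step 4: The costs limit the sign changes.* Add the inequalities $G_{j-1}(x^j)\le G_{j-1}(x^{j+1})$ and $G_j(x^{j+1})\le G_j(x^j)$. In the first, the two costs differ by at most $\sum_{r\in\mathcal F}\pi_r^{j-1}$. In the second, they are $\sum_{r\in\mathcal F}\pi_r^j$ and zero. The terms involving $W$ cancel, leaving

$$
\sum_{r\in\mathcal F}\eta_r^j\le b^\top\Delta.
\tag{15}
$$

We claim that $\|x^{j+1}-x^j\|\le D_j$ for all $j$. This holds for $j=0$ because $x^1\in\mathcal B$. Suppose that it holds for $j-1$ but $\|\Delta\|>D_j$. Then $\|b\|\le2\ell_ND_j\le D_j/32$.

Let $\mathcal F'=\{r\in\mathcal F:36\sqrt n\,s_r>D_j\}$ and $\tilde\omega^2=\sum_{r\in\mathcal F'}s_r^2$. Since $\omega\le\tilde\omega+D_j/36$, inequality (14) gives $\|\Delta\|\le9\tilde\omega+D_j/2$. Thus $\tilde\omega>\|\Delta\|/18>D_j/18$. Using $s_r\le\tilde\omega$ on $\mathcal F'$, we obtain

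$$
\sum_{r\in\mathcal F}\eta_r^j
=648\,\ell_N\sum_{r\in\mathcal F'}s_r^2\min\Bigl\{1,\frac{D_j}{s_r}\Bigr\}
\ge648\,\ell_N\,\tilde\omega\min\{\tilde\omega,D_j\}
>2\ell_ND_j\|\Delta\|.
$$

This contradicts (15) and proves the claim.

The iterates therefore converge. By (12), their limit $v\in\mathcal B$ satisfies $\nabla W(v)=h(v)$ and $y_r^p\ge1-\ell$ for all $r$. ∎

Propositions 2 and 4 establish (1). The logarithm multiplies only $\|\mathscr N\|$, and it does not depend on the spread of the weights. For an odeco tensor and the splitting $\mathscr S=0$, each iteration consists of $n$ scalar minimizations. The constant in $L_n$ is large and has not been optimized. A related sign-selection problem arises for Lipschitz games, where it is solved by random rounding under entrywise bounds on the coupling [17].

### B. Rank-Deficient Nominal Systems

We now allow any $k\ge3$. Let $\mathscr A_0$ be odeco with rank $1\le R<n$ and negative weights. For odd $k$, negativity can always be arranged by changing the signs of the factors. Let $\mathscr A=\mathscr A_0+\varepsilon\mathscr E_1$, where $\mathscr E_1$ is fixed and $\varepsilon>0$ is now a free parameter. In active and inactive coordinates $(z,w)\in\mathbb R^R\times\mathbb R^{n-R}$, write

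$$
\dot z_r=-|\lambda_r|z_r^m+\varepsilon g_r(z,w),\qquad\dot w=\varepsilon g_\perp(z,w).
$$

We call $\dot w=g_\perp(0,w)$ the *reduced system*. Its Jacobian is $J_\perp$, and the exponent of one of its profiles is $\mu_\perp(w)$. Let $\mathcal P$ be the set of its profiles. For odd $k$, we retain in $\mathcal P$ only those with $g_r(0,w)>0$ for all $r$.

**Proposition 5.** *Suppose that $g_\perp(0,w)\ne0$ for $w\ne0$, and that $g_r(0,w)\ne0$ for all $r$ at every profile $w$ of the reduced system. Then*

$$
\lim_{\varepsilon\downarrow0}\max\{\mu_\star,1/p\}=\max\Bigl\{\sup_{w\in\mathcal P}\mu_\perp(w),\ 1/p\Bigr\}.
$$

*If $R=n-1$ and $\mathcal P\ne\emptyset$, then $\mu_\star=\xi$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $\eta=\varepsilon^{1/m}$ and $v=\varepsilon^{-1/p}(\eta Z,Y)$. The profile equations become

$$
\eta Z_r-|\lambda_r|Z_r^m+g_r(\eta Z,Y)=0,\qquad Y+g_\perp(\eta Z,Y)=0.
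\tag{16}
$$

With $H=\operatorname{diag}(m|\lambda_r|Z_r^p)$ and $g=(g_1,\dots,g_R,g_\perp)$, the Jacobian is

$$
J(v)=-\eta^{-1}\operatorname{blkdiag}(H,0)+Dg(\eta Z,Y).
\tag{17}
$$

Suppose that $\eta\to0$ and $(Z,Y)\to(Z^0,w)$, where no entry of $Z^0$ vanishes. Then $H$ has an invertible limit $H_0$, and

$$
\eta J(v)\to-\operatorname{blkdiag}(H_0,0),\qquad
\eta^R\det(\lambda I-J(v))\to\det H_0\,\det(\lambda I-J_\perp(w)).
$$

Thus $R$ eigenvalues of $J(v)$ are asymptotic to those of $-H_0/\eta$, and the other $n-R$ converge to those of $J_\perp(w)$.

For the lower bound, take $w\in\mathcal P$ with $\mu_\perp(w)>1/p$. Set $Z_r^0=(g_r(0,w)/|\lambda_r|)^{1/m}$, with the positive root when $k$ is odd. Then $H_0\succ0$. At $\eta=0$, the derivative of (16) in $(Z,Y)$ is block triangular, with invertible diagonal blocks $-H_0$ and $I+J_\perp(w)$. The implicit function theorem gives profiles with $\mu(v)\to\mu_\perp(w)$. If $R=n-1$, every reduced profile has exponent $\xi$. The only bounded eigenvalue of $J(v)$ must then be the Euler eigenvalue $-m$, so $\mu(v)=\xi$ for small $\varepsilon$.

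For the upper bound, take any sequence $\varepsilon\to0$ of systems with profiles satisfying $\mu(v)>1/p$, and put $X=\eta Z$. By (16),

$$
|\lambda_r|X_r^m=\varepsilon\bigl(X_r+g_r(X,Y)\bigr).
$$

If $(X,Y)$ were unbounded, a subsequence of its normalizations would converge to a unit vector $(0,\hat Y)$ with $g_\perp(0,\hat Y)=0$, contrary to the hypothesis. Hence $X\to0$, and along a subsequence $Y\to w$ with $w+g_\perp(0,w)=0$.

If $w=0$, then (17) is a diagonal matrix with a zero diagonal entry, plus $o(1)$. The connected component of the Gershgorin discs containing the disc of that entry shrinks to zero and contains an eigenvalue. This contradicts $\mu(v)>1/p$.

So $w$ is a reduced profile, and $|\lambda_r|Z_r^m\to g_r(0,w)\ne0$ shows that $w\in\mathcal P$. Along a further subsequence, $Z$ converges to a vector with nonzero entries, and the eigenvalue splitting gives $\limsup\mu(v)\le\mu_\perp(w)$. Both assertions now follow from (5). ∎

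The hypotheses hold for generic $\mathscr E_1$: the map $g_\perp(0,\cdot)$ generically has no nonzero complex zero and hence finitely many profiles, and the $g_r$ vary independently of it. Proposition 5 thus gives a generic answer, for exponents above $1/p$, to the rank-deficient question of [5]. The limiting exponent is set by the residual on the inactive subspace.

### C. Prescribed Modal Cones

We finally return to the setting of [5, Prop. 8]. Let $k\ge3$ and $n\ge2$, let $\mathscr A_0$ be odeco of full rank, and fix signs $\sigma_r$ with $\lambda_r\sigma_r^k<0$. Replacing $u_r$ by $\sigma_ru_r$ makes all weights negative and the prescribed orthant positive.

Set $s_r=|\lambda_r|^{-1/p}$, normalize $\sum_rs_r^2=1$ as before, and write $\zeta=\sum_rs_ry_ru_r$. For an arbitrary residual $\mathscr E$ with $\varepsilon=\|\mathscr E\|<1$, put

$$
\theta=\min_rs_r\le n^{-1/2},\qquad\rho=(1-\varepsilon)^{-1/p},\qquad\ell_E=m\varepsilon\rho^p.
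$$

Let $\delta_k=\max_{y\ge0}(y-y^m)=p\,m^{-\xi}$. For $0<\delta<\delta_k$, let $y_-<y_+$ be the positive roots of $y-y^m=\delta$. They satisfy $my_-^p<1<my_+^p$.

**Proposition 6.** *In this setting:*

*(i) Suppose that $0<\delta<\delta_k$, $\varepsilon\rho^m<\theta\delta$, and $\mu:=\xi y_+^p-\ell_E/p>0$. Then the cone*

$$
\{x:u_r^\top x>y_+s_r\|x\|/\rho\ \text{ for all }r\}
$$

*is contracting with exponent $\mu$ and prefactor $K=1$.*

*(ii) If, in addition, $k$ is even and $my_-^p+\ell_E<1<my_+^p-\ell_E$, then almost every solution enters one of the $2^n$ contracting cones obtained from (i) by sign changes.*

*(iii) For each $\delta>0$, there is a residual of norm $\theta\delta(1-\theta^2)^{-m/2}$ with the following properties. If $\delta<\delta_k$, every solution remaining in the open orthant has $\nu(x_0)\le\xi y_+^p$. If $\delta>\delta_k$, no solution remains in it, and $\mu_\star=0$ when $k$ is odd.*

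*Proof.* For (i), Jensen's inequality gives $\sum_rs_r^2y_r^k\ge\|\zeta\|^k$ in the orthant, and everywhere when $k$ is even. Thus

$$
\|\zeta\|'\le\|\zeta\|\bigl(1-\|\zeta\|^p/\rho^p\bigr).
$$

For $\|\zeta\|<\rho$, we also have

$$
|y_r'-(y_r-y_r^m)|\le\varepsilon\rho^m/\theta<\delta.
\tag{18}
$$

Hence the nonempty open set $\mathcal K=\{\|\zeta\|<\rho,\ y_r>y_+\text{ for all }r\}$ is forward invariant. On it, $\frac12(J+J^\top)\preceq-(my_+^p-\ell_E)I$, and (C) applies.

For (ii), homogeneity allows us to assume $\|\zeta(0)\|<\rho$. By (18), $|y_r|$ increases at a uniformly positive rate while it lies in $[y_-,y_+]$. So either $|y_r|<y_-$ forever, or eventually $|y_r|>y_+$ with a fixed sign. We must show that the first alternative occurs only on a null set.

Fix a nonempty set $\mathcal I$ of modes of the first kind, and fix the signs of the others. These conditions define a bounded convex region in the ball. Let $\Delta$ be the difference of two solutions that remain in this region, and let $Q=\|\Delta_{\mathcal I}\|^2-\|\Delta_{\mathcal I^c}\|^2$. Averaging the Jacobian along the segment between the solutions gives

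$$
Q'\ge2\bigl(\min\{1-my_-^p,\ my_+^p-1\}-\ell_E\bigr)\|\Delta\|^2.
$$

The coefficient is positive and $\|\Delta\|^2\ge Q$, so boundedness forces $Q(0)\le0$. The points that remain in the region therefore lie on a Lipschitz graph of codimension $|\mathcal I|$. There are finitely many regions, and the preimages of these graphs under the integer-time flow maps are null.

For (iii), let $s_1=\theta$ and $w=(1-\theta^2)^{-1}\sum_{r\ge2}s_ru_r$. Take

$$
\mathscr Ex^m=-\theta\delta\,(w^\top x)^mu_1,
$$

which has the stated norm. If $y_r(0)>0$ for all $r\ge2$, then these coordinates tend to one. Hence $w^\top\zeta\to1$ and

$$
y_1'=y_1-y_1^m-\delta+o(1).
$$

If $\delta<\delta_k$, a solution remaining in the orthant has $\limsup y_1\le y_+$. Since $\|\Phi u_1\|=\exp(-m\int_0^\tau y_1^p)$, its exponent is at most $\xi y_+^p$.

If $\delta>\delta_k$, then $y_1$ becomes negative. For odd $k$, it then escapes in finite time, as does any mode $r\ge2$ with $y_r(0)<0$. In that case only a null set of solutions is forward complete. ∎

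Fix $\delta\in(0,\delta_k)$ and let $\theta\to0$, which is automatic as $n\to\infty$. For residuals of norm $\theta\delta$, we have $\rho\to1$ and $\ell_E\to0$. Parts (i) and (iii) then show that the worst-case exponent in the orthant is $\xi y_+^p+o(1)$, and that the robustness radius of the orthant is $(\delta_k+o(1))\theta$. For unit weights, undoing the normalization gives $(\delta_k+o(1))n^{-(k-1)/2}$. No certificate confined to a fixed orthant, including [5, Prop. 8], can cover all residuals beyond this radius. Part (iii) also shows that Proposition 4 fails for odd $k$.

Symmetry of the residual does not improve the order of the radius for a fixed orthant. To see this, fix $\delta>\delta_k$ and take $S(x)=k\theta\delta(u_1^\top x)(w^\top x)^m$, whose tensor has norm $O(\theta)$. By Proposition 1, a contracting cone in the orthant would give a profile in its closure with $\mu(v)\ge1/p$. Such a profile has $\|v\|\le\rho$ and $my_r^p\ge1-\ell_E$ for all $r$. Its first equation reads $y_1-y_1^m=\delta(w^\top v)^m$, so $y_1\le1$. The other equations give $y_r-y_r^m=O(\theta^2)$ uniformly in $r\ge2$. Thus $w^\top v\to1$ as $\theta\to0$, which contradicts $\delta>\delta_k$.

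## V. Examples

### A. Fourth-Order Tensors in Arbitrary Dimension

Let $k=4$, so that $\xi=3/2$. An odeco tensor with all weights equal to $-1$ has $a=1/n$. By (10), every symmetric residual of norm at most $1/(25n)$ has $\mu_\star\ge5/4$, in every dimension. In contrast, a prescribed orthant can be lost at a norm of about $0.385\,n^{-3/2}$.

Next, take no residual, and suppose that the factors satisfy $\sum_{i\ne r}|u_r^\top u_i|\le1/5$ for all $r$. Then $\lambda_{\min}(U^\top U)\ge4/5$, and Proposition 2 gives $\mu_\star\ge6/5$ for all $n$ and all negative weights.

### B. Two-Mode Elastic Relaxation

Consider the model

$$
\dot z_1=-z_1^3+\varepsilon z_1z_2^2,\qquad\dot z_2=-1.3z_2^3+\varepsilon z_2z_1^2
$$

from [5]. The exponent certified there is positive only for $\varepsilon<0.235$, while simulations at $\varepsilon=0.05$ indicated the exponent $3/2$.

For $0\le\varepsilon<\sqrt{1.3}$, the tensor is symmetric and $P$ is positive definite, so every nonzero solution has a profile. In the open positive quadrant, the inequality $\zeta_r'\ge\zeta_r(1-1.3\zeta_r^2)$ keeps this profile off the axes. It is therefore given by

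$$
v_1^2=\frac{1.3+\varepsilon}{1.3-\varepsilon^2},\qquad v_2^2=\frac{1+\varepsilon}{1.3-\varepsilon^2}.
$$

The matrix $J(v)$ is Metzler and has the positive eigenvector $v$ with eigenvalue $-3$, so $\alpha(J(v))=-3$. By Lemma 1, every solution in the open quadrant has exponent exactly $3/2$ for all $0\le\varepsilon<\sqrt{1.3}\approx1.14$.

## VI. Conclusion

For even-order tensors with $n$ independent factors and negative weights, polynomial contraction on an open cone survives every symmetric residual below the stability margin, with a dimension-free bound on the exponent. This radius is exact for odeco tensors, and it exceeds that of a prescribed orthant by a factor of order at least $\sqrt n$. For well-conditioned factors, arbitrary residuals are admissible at a logarithmic cost.

It remains open whether this logarithm can be removed and whether the factor $k/(k-2)$ in (10) can be replaced by one. The cones of Propositions 2 and 4 depend on the residual and may be narrow, so steering a trajectory into one of them is a natural control problem.

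## References

[1] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[2] C. Chen, "Explicit solutions and stability properties of homogeneous polynomial dynamical systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] S. Cui, Q. Zhao, G. Li, H. Jardón-Kojakhmetov, and M. Cao, "Linear feedback controller for homogeneous polynomial systems," arXiv:2604.08721, 2026.

[4] S. Cui, G. Zhang, H. Jardón-Kojakhmetov, and M. Cao, "Tensor-algebraic framework for nonlinear control: Spectral stability analysis and controller design of polynomial systems," arXiv:2611.20679, 2026.

[5] X. Mao, A. Dong, and C. Chen, "Contraction analysis and control of polynomial dynamical systems," arXiv:2611.20252, 2026.

[6] L. Bungert and M. Burger, "Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type," *J. Evol. Equ.*, vol. 20, 2020.

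[7] L. Hoang, "Long-time behavior of solutions of superlinear systems of differential equations," arXiv:2211.00209, 2022.

[8] J. Eggers and M. A. Fontelos, "The role of self-similarity in singularities of partial differential equations," *Nonlinearity*, vol. 22, 2009.

[9] R. S. MacKay and J.-A. Sepulchre, "Multistability in networks of weakly coupled bistable units," *Physica D*, vol. 82, 1995.

[10] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[11] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*. Heath, 1965.

[12] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Univ. Bologna, 1984.

[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[14] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," *Proc. ITCS*, 2017.

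[15] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA*, vol. 79, 1982.

[16] A. Mielke and T. Roubíček, *Rate-Independent Systems: Theory and Application*. Springer, 2015.

[17] Y. Azrieli and E. Shmaya, "Lipschitz games," *Math. Oper. Res.*, vol. 38, 2013.
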